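# Large Stepsize Gradient Descent Stabilizes Two-Layer Networks in Polylogarithmic Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study gradient descent (GD) with a large constant stepsize $\eta$ for training the hidden layer of a two-layer network with the logistic loss on linearly separable data. The best known analysis allows the unstable phase to last $\mathcal O(\eta)$ iterations, which gives loss about $1/T^2$ after $T$ iterations. We show that for networks of any width, with leaky ReLU or a smooth leaky activation, this phase ends within $(\log\eta)^{\mathcal O(1/\gamma^2)}$ iterations. Here $\gamma$ is the margin, and the activation and the dataset size are fixed. Consequently, GD with stepsize $1/\epsilon$ reaches loss $\epsilon$ in $\mathrm{polylog}(1/\epsilon)$ iterations and stays below it. We prove that the exponent $1/\gamma^2$ is optimal up to a constant factor for every such activation. We also separate networks from linear models: the exponent for linear models in dimension $d$ is at most $d-2$, while for leaky ReLU networks it is unbounded already in dimension seven.

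## 1 Introduction

Neural networks are routinely trained with stepsizes at which the loss oscillates (Cohen et al., 2021). For linear classifiers on separable data, the cost of these oscillations is now well understood: they end quickly, and the large stepsize then speeds up convergence. For networks with even one hidden layer, it has been open how long they can last. This paper determines their worst-case duration, up to a constant factor in the exponent, in the two-layer model of Cai et al. (2024).

Given data $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$ for $i\in[n]$, fixed outer weights $a_1,\dots,a_m\in\{\pm1\}$, and $\ell(z)=\log(1+e^{-z})$, we minimize
$$
F(W)=\frac1n\sum_{i=1}^n\ell(q_i(W)),\qquad q_i(W)=\frac{y_i}{m}\sum_{j=1}^m a_j\,\phi(\langle w_j,x_i\rangle)
$$
over the hidden weights $W=(w_1,\dots,w_m)$. We call $q_i(W)$ the margin of sample $i$. The following assumption holds throughout.

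**Assumption 1.1.**

(a) *Separable data:* $\|x_i\|\le1$, and some unit vector $w_*$ satisfies $y_i\langle w_*,x_i\rangle\ge\gamma>0$ for all $i$.

(b) *Leaky activation:* $\phi$ is continuous, is differentiable away from $0$, and satisfies $0<\alpha\le\phi'\le1$. If $\phi$ has a kink at $0$, then $\phi'(0)$ denotes a fixed number in $[\alpha,1]$.

(c) *Regularity:* $|\phi(z)-z\phi'(z)|\le\kappa$ for all $z$, and $\phi'$ is $\beta$-Lipschitz on each of $(-\infty,0)$ and $(0,\infty)$.

These are the conditions of Cai et al. (2024), except that we allow a kink. They cover the leaky softplus $\alpha z+(1-\alpha)\log(1+e^z)$, and the leaky ReLU $\max(z,\alpha z)$ with $\kappa=\beta=0$.

We use the inner product $\langle W,W'\rangle=\frac1m\sum_j\langle w_j,w_j'\rangle$ and its norm, so that $\nabla q_i(W)=(y_ia_j\phi'(\langle w_j,x_i\rangle)x_i)_{j\in[m]}$. GD is the iteration
$$
W_{t+1}=W_t+\sum_{i=1}^n g_t^i\,\nabla q_i(W_t),\qquad g_t^i=\frac\eta n\,|\ell'(q_i(W_t))|. \tag{1}
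$$
This is ordinary GD with stepsize $m\eta$, the scaling used by Cai et al. We define the *transition time*
$$
\tau=\min\{t\ge0:\ F(W_s)\le1/\eta\ \text{ for all } s\ge t\}.
$$

For smooth activations, Cai et al. (2024) showed that GD becomes stable within $\mathcal O(\eta)$ iterations. A budget of $T$ iterations therefore permits $\eta=\Theta(T)$ and gives loss of order $1/T^2$. To our knowledge, this is still the best guarantee for constant stepsize GD in this model. We replace the linear dependence on $\eta$ by a polylogarithmic one, uniformly in the width and the dimension, and we prove a matching lower bound. Table 1 compares the results.

**Notation.** We write $[n]=\{1,\dots,n\}$, and $\log$ is the natural logarithm. The $i$-th standard basis vector is $e_i$, and $\mathbf 1$ is the all-ones vector. A tilde on $\mathcal O$ hides logarithmic factors.

| | Model | Transition time |
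|---|---|---|
| Wu et al. (2024) | Linear | $\mathcal O(\eta)$ |
| Crawshaw and Liu (2026) | Linear, $d=2$ | $\mathcal O(1)$ |
| Wen et al. (2026) | Linear, small $\gamma$ | $\Theta((\log\eta)^{\min(n,d)-2})$ |
| Gong and Li (2026) | Linear | $(\log\eta)^{\widetilde{\mathcal O}(\min(d,1/\gamma^2))}$ |
| Cai et al. (2024) | Two-layer, smooth $\phi$ | $\mathcal O(\eta)$ |
| **Theorems 2.1 and 3.1(a)** | Two-layer | $(\log\eta)^{\Theta(1/\gamma^2)}$ |
| **Theorem 3.1(b)** | Leaky ReLU, $d=7$ | $\Omega((\log\eta)^k)$ for any $k$, with suitable $n,\gamma$ |

*Table 1: Worst-case transition time as $\eta\to\infty$, with $n$, $\gamma$ and $\phi$ fixed. Theorem 3.1(a) assumes $\gamma\le1/6$ and $n\ge1/(2\gamma^2)$.*

### 1.1 Technical Overview

Call $G_t=\sum_ig_t^i$ the *mass* of step $t$, and let $S_t=\sum_{r<t}G_r$. Put $\rho=\alpha\gamma$ and $W_*=(a_jw_*)_{j\in[m]}$. Then $\|W_*\|=1$ and $\langle\nabla q_i(W),W_*\rangle\ge\rho$ for every $W$ and $i$. Hence, for $s\le t$,
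$$
\rho\,(S_t-S_s)\le\langle W_t-W_s,W_*\rangle\le\|W_t-W_s\|\le S_t-S_s. \tag{2}
$$
Each neuron, each pre-activation $\langle w_j,x_i\rangle$, and each margin also moves by at most $S_t-S_s$.

A perceptron argument shows that the unstable phase has total mass $\mathcal O(\eta/\rho^2)$, while each of its steps has at least constant mass. This gives the known $\mathcal O(\eta)$ bound. To improve it, we must show that the numbers $S_t$ are very sparse.

**Our Upper Bound.** If the unstable phase is long, the numbers $S_t$ contain a Cantor-like set, indexed by the leaves of a deep binary tree. From a random leaf we look back to earlier leaves, one at each scale, and normalize the resulting displacements of $W$. By (2), all these vectors correlate with $W_*$. We prove that their correlations with one another are small on average, which limits the depth of the tree.

The difficulty is that neurons change their activation patterns, and the error this causes can be as large as the displacement itself. We show that, for a fixed starting time and a fixed sample, the relative errors are summable over all scales. Averaging over the tree lets us use this fact although the starting time and the relevant samples change from one scale to the next.

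**Our Lower Bound.** We construct a long trajectory backward in time, with one sample dominating each step. To realize it in dimension seven, we use the activation patterns of many neurons to give pairs of samples negatively correlated gradients.

### 1.2 Related Work

**Logistic Regression.** Wu et al. (2023) proved convergence on separable data for every constant stepsize, and Wu et al. (2024) obtained the accelerated $1/T^2$ rate. Crawshaw and Liu (2026) removed the dependence of the transition time on $\eta$ in the plane, by showing that oscillations force multiplicative progress along the separating direction. We also measure this progress on a multiplicative scale. Wen et al. (2026) and Gong and Li (2026) proved polylogarithmic bounds in every dimension, and Musat and Boumal (2026) studied multiclass linear models.

Several of our ingredients come from this line of work. Lemma 2.1 is a network version of the trajectory estimates of Gong and Li and of Wen et al. Bounding a nesting depth by the number of weakly correlated directions that can share a margin is the method of Gong and Li. Building slow trajectories backward and recursively from negatively correlated samples is the method of Wen et al.

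**Two-Layer Networks.** Brutzkus et al. (2018) extended the perceptron argument of Novikoff (1962) to leaky ReLU networks, using the direction $W_*$. Cai et al. (2024) is the work closest to ours. Zhang et al. (2025) obtain much faster rates for certain two-layer networks with stepsizes that adapt to the current loss, whereas our stepsize is constant. Nguyen et al. (2026) analyze large steps for a minimal ReLU model on data that are not linearly separable.

**Edge of Stability.** Damian et al. (2023) explain sustained oscillations through self-stabilization. Emmanouilidis et al. (2026) and Tarmoun et al. (2026) study stabilization for classification losses under stochastic and deterministic updates. Our question is the worst-case length of the unstable phase.

## 2 Upper Bounding the Transition Time

### 2.1 Statement of Results

Let $V=4+4\kappa+7\beta$, so that $V=4$ for leaky ReLU.

**Theorem 2.1.** *There is a universal constant $C$ such that the following holds with $p=CV/\rho^2$. If $\eta\ge\max\{n,\,100V/\rho^2,\,\|W_0\|\}$, then*
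$$
\tau\le\bar\tau:=\frac{16n}{\rho^2}+\min\Big\{(4^n\log\eta)^{p},\ (\log\eta)^{p\log(en)}\Big\}.
$$
*Moreover, $F(W_t)\le 132/(\rho^2\eta(t-\bar\tau))$ for all $t>\bar\tau$. If $\phi'$ is $\beta$-Lipschitz on all of $\mathbb R$, then $F(W_t)$ is nonincreasing for $t\ge\bar\tau$.*

The bound does not involve the width or the dimension. The first term in the minimum has an exponent independent of $n$. The second is better for large datasets: it gives $\tau\le\eta^{o(1)}$ whenever $\log n=o(\log\eta/\log\log\eta)$.

Fix $n,\gamma,\phi$ and $W_0$. With $\eta=1/\epsilon$, every iterate after the first $\mathcal O(\log^p(1/\epsilon))$ has loss at most $\epsilon$. The previous guarantee needs about $\epsilon^{-1/2}$ iterations. Equivalently, for a large budget $T$, the stepsize $\eta=\exp(4^{-n}(T/2)^{1/p})$ gives
$$
F(W_T)\le\exp(-\Omega(T^{1/p})).
$$

### 2.2 Previous Bottleneck: Changing Activation Patterns

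The polylogarithmic bounds for linear models use one of two tools. The first is induction on the rank of the data. Theorem 3.1(b) shows that the rank does not control the transition time of a network.

The second is the identity
$$
\langle\nabla q_i(W_r),W_r-W_s\rangle=q_i(W_r)-q_i(W_s).
$$
If sample $i$ is correctly classified at time $s$ and has a small margin at time $r$, the identity says that its gradient has almost no positive component along $W_r-W_s$. For networks it fails. A leaky ReLU whose input moves from $-R/2$ to $R/2$ contributes an error of $(1-\alpha)R/2$, which is of the same order as the motion. A constant fraction of the neurons can cross together, so a large width does not remove the error. Lemma 2.2 is our replacement for the identity.

### 2.3 Proof of Theorem 2.1

**Notation.** We assume the hypotheses of the theorem throughout this section. Define
$$
J=\lceil32V/\rho^2\rceil,\qquad \delta=\rho^22^{-J}/8,\qquad B=\log(\eta/\delta).
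$$
Note that $\eta\ge400$ and $\log(1/\delta)\le24V/\rho^2$. Let
$$
t_*=\min\{t:\eta F(W_t)\le\delta\},\qquad E=\{t<t_*:\ q_i(W_t)\ge0\text{ for all }i\}.
$$
A *scale* is a number $2^j$ with $j\in\mathbb Z$. We first bound $t_*$, and then show that the loss stays small afterward. The next two lemmas are proved in Appendix A.

**Lemma 2.1.** *The time $t_*$ is finite, and:*

*(a) for $t<t_*$, we have $\sum_ig_t^iq_i(W_t)\le BG_t$ and $G_t\ge\delta/2$;*

*(b) $S_{t_*}\le8\eta/\rho^2$;*

*(c) $t_*\le16n/\rho^2+|E|$.*

**Lemma 2.2.** *For each sample $i$, time $s$ and scale $R$ there is a number $\omega_i(s,R)\ge0$ such that*
$$
\sum_{\text{scales }R}\omega_i(s,R)\le V, \tag{3}
$$
*and, for every $r\ge s$ with $S_r-S_s\le R$,*
$$
\langle\nabla q_i(W_r),W_r-W_s\rangle\le q_i(W_r)-q_i(W_s)+R\,\omega_i(s,R). \tag{4}
$$

By Lemma 2.1(c), it suffices to bound $|E|$. We do this through the following structure.

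**Definition 2.1.** A *tree of height $h$* consists of times $t(b)\in E$ for $b\in\{0,1\}^h$, strictly increasing in lexicographic order, and scales $R_1>\dots>R_h\ge B$, such that
$$
R_k/10\le|S_{t(b)}-S_{t(b')}|\le R_k\quad\text{whenever $b$ and $b'$ first differ in coordinate $k$.} \tag{5}
$$
The *profile* of a prefix $c\in\{0,1\}^{k-1}$, for $k\in[h]$, is the vector with entries
$$
\mu_c(i)=\frac1{R_k}\sum_{t(c0\cdots0)\le r<t(c1\cdots1)}g_r^i,\qquad i\in[n].
$$
Its entries sum to at most $1$ by (5). The tree is *uniform* if the rounded profile $(\lfloor n\mu_c(i)\rfloor)_{i\in[n]}$ depends only on the length of $c$.

Our first step shows that a long unstable phase contains a tall tree.

**Lemma 2.3.** *Let $L=\lfloor4\log\eta\rfloor$ and $M\in\{1,4^n\}$. If $|E|\ge\lceil2B/\delta\rceil(3LM)^h$, then there is a tree of height $h$. If $M=4^n$, it can be chosen uniform.*

*Proof.* Keep every $\lceil2B/\delta\rceil$-th element of $E$. This leaves at least $(3LM)^h$ times, and by Lemma 2.1(a) their values of $S$ are at least $B$ apart. Regard them as trees of height $0$.

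The *span* of a tree is the difference of $S$ between its last and first times. Suppose that we have at least $(3LM)^{h-j}$ trees of height $j<h$, each ending before the next begins. If $j\ge1$, suppose also that they share the same scales, with largest scale $R$, and that their spans lie in $(R/2,R]$. If $M=4^n$, suppose that they are uniform with the same rounded profiles.

Group the trees into consecutive triples. In each triple, join the first and third trees under a new root. Let $D$ be the new span, let $\Gamma$ be the gap in $S$ between the two joined trees, and give the root the smallest scale $R'\ge D$.

If $j=0$, then $D=\Gamma\ge B$. If $j\ge1$, the discarded middle tree gives $\Gamma>R/2$, so $R<D\le\Gamma+2R<5\Gamma$. In both cases $R'<2D\le10\Gamma$. Thus (5) holds at the new root, and the new span lies in $(R'/2,R']$.

By Lemma 2.1(b), $1\le R'\le16\eta/\rho^2\le\eta^2$, so $R'$ takes at most $L$ values. A rounded profile is a vector of $n$ nonnegative integers with sum at most $n$, so it takes at most $\binom{2n}n\le4^n$ values. Keep the largest class of new trees that agree on $R'$ and, if $M=4^n$, on the rounded profile of the root. At least $(3LM)^{h-j-1}$ trees remain, which completes the induction. ∎

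The main step shows that tall trees do not exist.

**Lemma 2.4.** *Every tree has height $h\le2400VH/\rho^2$ with $H=\log(en)$. For uniform trees, the same holds with $H=2$.*

*Proof.* Let $b,b'$ be independent and uniform in $\{0,1\}^h$. Put $t=t(b)$ and
$$
s_k=t(b_1,\dots,b_{k-1},0,b'_{k+1},\dots,b'_h),\qquad Z_k=b_k\,\frac{W_t-W_{s_k}}{R_k}.
$$
By (2) and (5), $\|Z_k\|\le1$ and $\langle Z_k,W_*\rangle\ge\rho b_k/10$. Therefore
$$
\Big(\frac{\rho h}{20}\Big)^2\le\mathbb E\Big\|\sum_kZ_k\Big\|^2\le h+2\sum_{l=1}^h\sum_{k<l}\mathbb E\langle Z_k,Z_l\rangle. \tag{6}
$$
Fix $l$, and let $\mu$ be the profile of $(b_1,\dots,b_{l-1})$. We bound the inner sum in three steps.

*Step 1: One pair of scales.* Let $k<l$ and suppose that $b_k=b_l=1$. Then $s_k<s_l<t$. For $s_l\le r<t$ we have $S_r-S_{s_k}\le R_k$, so (4) applies with starting time $s_k$. All margins at time $s_k$ are nonnegative because $s_k\in E$. Together with Lemma 2.1(a), this gives
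$$
\langle W_{r+1}-W_r,\ W_r-W_{s_k}\rangle\le BG_r+R_k\sum_ig_r^i\,\omega_i(s_k,R_k).
$$
By (2), we also have $\langle W_{r+1}-W_r,\,W_t-W_r\rangle\le G_rR_l$.

Add these two inequalities, sum over $s_l\le r<t$, and divide by $R_kR_l$. These steps have total mass at most $R_l$, and they all lie in the interval that defines $\mu$. Since $B\le R_l$, we obtain
$$
\langle Z_k,Z_l\rangle\le\frac{2R_l}{R_k}+\sum_i\mu(i)\,\omega_i(s_k,R_k). \tag{7}
$$
If $b_kb_l=0$, then (7) holds trivially. The scales are distinct powers of two, so $\sum_{k<l}2R_l/R_k\le2$.

*Step 2: Passing to a common starting time.* We cannot yet apply (3), because $s_k$ varies with $k$. Let $\mathcal F_k$ be the $\sigma$-algebra generated by $b_1,\dots,b_k$, and set $X_k(i)=\mathbb E[\mu(i)\mid\mathcal F_k]$.

Given $\mathcal F_{k-1}$, the time $s_k$ is independent of $b$. Its conditional law is that of $t$ given $\mathcal F_{k-1}$ and the event $b_k=0$, which has probability $1/2$. Since $\omega_i\ge0$,
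$$
\mathbb E[\mu(i)\,\omega_i(s_k,R_k)\mid\mathcal F_{k-1}]\le2X_{k-1}(i)\,\mathbb E[\omega_i(t,R_k)\mid\mathcal F_{k-1}].
$$
Every term now has the same starting time $t$. Taking expectations and using (3),
$$
\sum_{k<l}\sum_i\mathbb E[\mu(i)\,\omega_i(s_k,R_k)]\le2\sum_i\mathbb E\sum_{k<l}X_{k-1}(i)\,\omega_i(t,R_k)\le2V\sum_i\mathbb E\max_kX_k(i).
$$
The last inequality is the usual maximal-function argument for Carleson embeddings.

*Step 3: Summing over samples.* Each $(X_k(i))_k$ is a martingale with values in $[0,1]$. Doob's maximal inequality gives $\Pr(\max_kX_k(i)\ge x)\le\mathbb E\mu(i)/x$. Integrating over $x\in[1/n,1]$ yields
$$
\mathbb E\max_kX_k(i)\le\frac1n+\mathbb E\mu(i)\log n .
$$
The sum over $i$ is at most $\log(en)$. In a uniform tree, $\lfloor n\mu(i)\rfloor$ is deterministic, so $X_k(i)\le(\lfloor n\mu(i)\rfloor+1)/n$ and the sum is at most $2$.

We conclude that $\sum_{k<l}\mathbb E\langle Z_k,Z_l\rangle\le2+2VH$. Then (6) gives $\rho^2h^2/400\le h(5+4VH)\le6VHh$. ∎

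**Lemma 2.5.** *For a suitable universal constant $C$, we have $t_*\le\bar\tau$.*

*Proof.* Take $(M,H)=(1,\log(en))$ or $(M,H)=(4^n,2)$, and let $h=\lfloor2400VH/\rho^2\rfloor+1$. Lemmas 2.3 and 2.4 imply $|E|<\lceil2B/\delta\rceil(3LM)^h$. Since $\log\eta>5$,
$$
3L\le(\log\eta)^3,\qquad \lceil2B/\delta\rceil\le3\delta^{-2}\log\eta\le(\log\eta)^{2+48V/\rho^2}.
$$
The two choices of $(M,H)$ therefore bound $|E|$ by the two terms in the minimum. Lemma 2.1(c) finishes the proof. ∎

It remains to control the loss after $t_*$. The descent lemma is unavailable when $\phi$ has a kink, so we apply Lemma 2.2 again, now at small scales. The proof is in Appendix A.

**Lemma 2.6.** *For $t\ge t_*$ we have $\eta F(W_t)\le2\delta$, and for $t>t_*$ we have $\eta F(W_t)\le132/(\rho^2(t-t_*))$. If $\phi'$ is $\beta$-Lipschitz on $\mathbb R$, then the loss is nonincreasing from $t_*$ on.*

Since $2\delta\le1$, we have $\tau\le t_*$. Theorem 2.1 follows from Lemmas 2.5 and 2.6.

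## 3 Lower Bounding the Transition Time

We now show that the exponent in Theorem 2.1 has the right dependence on the margin, and that it cannot be bounded in terms of the dimension. In this section and Appendices B and C, asymptotic notation refers to $\eta\to\infty$ with $\phi,n,m,\gamma$ and $k$ fixed.

**Theorem 3.1.**

*(a) Fix any activation satisfying Assumption 1.1, any $\gamma\le1/6$, and any $n\ge1/(2\gamma^2)$. Take any width, with all $a_j=1$ and $W_0=0$. For every large $\eta$ there is a dataset of size $n$ satisfying Assumption 1.1(a) on which*
$$
\tau=\Omega\big((\log\eta)^{\lfloor1/(4\gamma^2)\rfloor-1}\big).
$$

*(b) Let $\phi(z)=\max(z,\alpha z)$ with $0<\alpha<1$. For every integer $k\ge2$ there are $n,m,\gamma$ and outer weights with the following property. For every large $\eta$ there are a dataset in $\mathbb R^7$ satisfying Assumption 1.1(a) and an initialization with $\|W_0\|\le1$ for which $\tau=\Omega((\log\eta)^{k-1})$.*

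Part (a) and Theorem 2.1 show that the worst-case transition time is $(\log\eta)^{\Theta(1/\gamma^2)}$, where the constants in the exponent depend only on $\phi$. In contrast to part (b), a linear model in $\mathbb R^7$ started at the origin has $\tau=\mathcal O(\log^5\eta)$ for all fixed $n$ and $\gamma$ (Wen et al., 2026). As in that paper, our hard datasets depend on $\eta$.

**Proof Sketch for Theorem 3.1.** Both parts imitate the following idealized trajectory, in which a single coordinate drives each step.

**Lemma 3.1.** *Fix $k\ge2$ and a symmetric matrix $K\in\mathbb R^{k\times k}$ with negative off-diagonal entries and positive row sums. Let $\psi:[1,\infty)\to(0,\infty)$ be continuous, with $\psi(1)\ge\eta^{3/4}$ and $\psi(\eta^{1/10})\le1$. For large $\eta$ there are $T=\Theta((\log\eta)^{k-1})$, vectors $z_1,\dots,z_T\in[1,2\sqrt\eta]^k$, and indices $i_1,\dots,i_T$ such that:*

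*(i) $z_{t+1}=z_t+\psi(z_t(i_t))Ke_{i_t}$ for $t<T$;*

*(ii) $\psi(z_t(i_t))\ge\eta^{1/10}$, and $z_t(i)\ge\eta^{1/10}$ for $i\ne i_t$.*

For part (a), $K$ is the Gram matrix of about $1/(4\gamma^2)$ slightly anticorrelated inputs, and $z_t$ lists their pre-activations.

For part (b), we use $k$ pairs of nearly identical inputs with opposite labels. A neuron receives an appreciable update from a pair only when its slopes on the two inputs differ. We arrange these differences so that the gradients of distinct pairs are negatively correlated.

In both cases, additional samples make the first step land at the start of the trajectory. By (ii), the gradient terms that the idealized trajectory omits are of size $\exp(-\Omega(\eta^{1/10}))$. This is too small to matter over polylogarithmically many steps. Appendix B gives the full proof.

## 4 Possible Extensions

Two quantitative questions remain. Our exponent scales as $1/\alpha^2$, and the lower bound does not address this dependence. Also, Theorem 2.1 pays for the dataset size either through an exponential prefactor or through a factor $\log n$ in the exponent. We do not know whether a polynomial prefactor can be combined with an exponent independent of $n$. We have not tried to optimize the universal constants.

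The upper bound uses linear separability and $\alpha>0$ only through the inequality $\langle\nabla q_i(W_t),W_*\rangle\ge\rho$ along the trajectory. It therefore applies to ReLU networks, or to data that are not linearly separable, whenever such a unit vector $W_*$ exists. Training the outer layer seems to need further ideas, because a step of mass $G_t$ can then change the margins by much more than $G_t$.

## Appendix A. Deferred Proofs from Section 2

**Proof of Lemma 2.1.** Let $t<t_*$. Convexity gives $|\ell'(q)|(q-B)\le\ell(B)-\ell(q)$, and $\ell(B)\le\delta/\eta$. Hence
$$
\sum_ig_t^i\,(q_i(W_t)-B)\le\delta-\eta F(W_t)<0.
$$
If $t\in E$, then $G_t\ge\eta F(W_t)/2\ge\delta/2$ by Lemma C.1. Otherwise some margin is negative, and $G_t\ge\eta/(2n)\ge\delta/2$. This proves (a).

Assumption 1.1(c) gives $\langle\nabla q_i(W),W\rangle\le q_i(W)+\kappa$. The bound $\eta\ge100V/\rho^2$ implies $2B+2\kappa\le\eta$, and $G_t\le\eta$ always holds. Therefore
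$$
\|W_{t+1}\|^2\le\|W_t\|^2+2(B+\kappa)G_t+G_t^2\le\|W_t\|^2+2\eta G_t .
$$
For every finite $t\le t_*$, (2) now gives
$$
\rho S_t\le\|W_t\|+\|W_0\|\le2\eta+\sqrt{2\eta S_t}.
$$
If $S_t>8\eta/\rho^2$, the right side is less than $\rho S_t/4+\rho S_t/2$, a contradiction. Since $G_t\ge\delta/2$ before $t_*$, the time $t_*$ is finite and (b) holds. Each $t<t_*$ outside $E$ has mass at least $\eta/(2n)$, so (b) implies (c). ∎

**Proof of Lemma 2.2.** Let $D(u,z)=\phi(u)-\phi(z)-\phi'(z)(u-z)$. We claim that $|u-z|\le R$ implies
$$
|D(u,z)|\le|u|\,\mathbb 1\{|u|\le2R\}+\min(2\kappa,7\beta R^2). \tag{8}
$$

Suppose first that $|u|>2R$. Then $u$ and $z$ have the same sign and $|z|>R$, so Taylor's theorem gives $|D|\le\beta R^2/2$. The function $\chi(v)=\phi(v)/v$ satisfies $|\chi'(v)|\le\kappa/v^2$ and $|\chi(v)-\phi'(v)|\le\kappa/|v|$. Write
$$
D(u,z)=u\,(\chi(u)-\chi(z))+(u-z)(\chi(z)-\phi'(z)).
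$$
Each of the two terms has absolute value at most $\kappa|u-z|/|z|\le\kappa$, which proves (8) in this case.

Suppose next that $|u|\le2R$, so that $|z|\le3R$. With $\nu(v)=\phi(v)-v\phi'(v)$,
$$
D(u,z)=u\,(\phi'(u)-\phi'(z))+\nu(u)-\nu(z).
$$
The first term has absolute value at most $|u|$. We have $|\nu|\le\kappa$, and also
$$
|\nu(v)-\phi(0)|=\Big|\int_0^v(\phi'(x)-\phi'(v))\,dx\Big|\le\beta v^2/2.
$$
Thus $|\nu(u)-\nu(z)|\le\min(2\kappa,7\beta R^2)$, and (8) follows.

Now let $u_j$ be the pre-activation of neuron $j$ on sample $i$ at time $s$, and define
$$
\omega_i(s,R)=\frac1m\sum_j\frac{|u_j|}R\,\mathbb 1\{|u_j|\le2R\}+\min\Big(\frac{2\kappa}R,\,7\beta R\Big).
$$
For each $j$, the sum of $|u_j|/R$ over scales $R\ge|u_j|/2$ is at most $4$. The last term sums to at most $4\kappa$ over $R\ge1$, and to at most $7\beta$ over $R<1$. This proves (3).

If $z_j$ is the same pre-activation at time $r$, then $|z_j-u_j|\le S_r-S_s\le R$, and
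$$
\langle\nabla q_i(W_r),W_r-W_s\rangle-q_i(W_r)+q_i(W_s)=\frac{y_i}m\sum_ja_jD(u_j,z_j).
$$
So (8) gives (4). ∎

**Proof of Lemma 2.6.** Write $A_t=\eta F(W_t)$, and let $s$ be any time with $A_s\le\delta$. Since $\eta\ge n$, each sample has loss at most $\delta<\log2$. All margins are therefore positive, and $A_s/2\le G_s\le A_s$ by Lemma C.1.

*Step 1: A later iterate with smaller loss.* By (3), one of the scales $R\in\{2^{-1},\dots,2^{-J}\}$ satisfies
$$
\sum_ig_s^i\,\omega_i(s,R)\le G_sV/J\le\rho^2G_s/32.
$$
As long as $S_r-S_s\le R$, each margin has moved by at most $1/2$. Lemma C.1 then gives $g_s^i/2\le g_r^i\le2g_s^i$ and $A_r\le2A_s$. In particular,
$$
\frac{A_s}4\le G_r\le2\delta\le\frac{\rho^2R}4,\qquad \sum_ig_r^i\,\omega_i(s,R)\le\frac{\rho^2G_r}8. \tag{9}
$$
The lower bound on $G_r$ shows that there is a first time $t$ with $S_t-S_s>R$.

Convexity of $\ell$ gives $\sum_ig_r^i(q_i(W_r)-q_i(W_s))\le A_s-A_r$. Using (2), (4) and (9), with all sums over $s\le r<t$,
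$$
\begin{aligned}
\rho^2R\sum_rG_r\le\|W_t-W_s\|^2
&=\sum_r\Big(2\langle W_{r+1}-W_r,W_r-W_s\rangle+\|W_{r+1}-W_r\|^2\Big)\\
&\le\sum_r\Big(2(A_s-A_r)+\tfrac12\rho^2RG_r\Big).
\end{aligned}
$$
Hence some $r\in[s,t)$ satisfies $A_s-A_r\ge\rho^2RG_r/4\ge\rho^2RA_s/16$. Necessarily $r>s$, and (9) gives $r-s\le4R/A_s$. Therefore
$$
\frac1{A_r}-\frac1{A_s}\ge\frac{\rho^2R}{16A_s}\ge\frac{\rho^2(r-s)}{64}.
$$

*Step 2: Iterating.* Starting from $s_0=t_*$, Step 1 produces times $s_0<s_1<\cdots$ with $A_{s_j}\le\delta$ and $s_j-t_*\le64/(\rho^2A_{s_j})$. For $s_j\le t<s_{j+1}$, it also gives $A_t\le2A_{s_j}\le2\delta$ and $t-s_j\le2/A_{s_j}$. Thus
$$
t-t_*\le\frac{66}{\rho^2A_{s_j}}\le\frac{132}{\rho^2A_t}.
$$

*Step 3: Monotonicity for smooth activations.* Let $t\ge t_*$, so that $G_t\le2\delta\le\min\{1/2,\rho^2/(1+\beta)\}$. The change $\Delta_i$ of the $i$-th margin satisfies $|\Delta_i|\le G_t$ and
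$$
\Delta_i\ge\langle\nabla q_i(W_t),W_{t+1}-W_t\rangle-\beta G_t^2/2.
$$
By Lemma C.1 and Taylor's theorem, $\ell(q+\Delta)\le\ell(q)+|\ell'(q)|(-\Delta+\Delta^2)$ for $|\Delta|\le1/2$. Hence
$$
A_{t+1}-A_t\le-\|W_{t+1}-W_t\|^2+(1+\beta)G_t^3\le-G_t^2\big(\rho^2-(1+\beta)G_t\big)\le0.\qquad∎
$$

## Appendix B. Deferred Proofs from Section 3

The matrix $K$ of Lemma 3.1 is strictly diagonally dominant with positive diagonal, so it is positive definite.

**Proof of Lemma 3.1.** Put $Y=\eta^{1/8}$ and $c=\min_{i\ne j}|K_{ij}|/(2K_{ii})\in(0,1)$. Consider a vector $z$ with entries at least $1$ and sum at most $2\sqrt\eta$, and an index $i$ with $z(i)\ge Y$.

The function $x+K_{ii}\psi(x)$ exceeds $2\sqrt\eta$ at $x=1$ and is below $Y$ at $x=\eta^{1/10}$. It therefore equals $z(i)$ at some $x$ between these points. To *rewind* coordinate $i$ is to replace $z$ by $z'=z-\psi(x)Ke_i$. This operation has the following properties:

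- $z'(i)=x$, so $z=z'+\psi(z'(i))Ke_i$.
- $\psi(x)\ge z(i)/(2K_{ii})\ge\eta^{1/10}$.
- Every other coordinate increases by at least $c\,z(i)\ge\eta^{1/10}$.
- All entries remain at least $1$, and their sum decreases.

We claim that if $z(j)\ge Yc^{-2N}$ for an integer $N\ge0$, then there is a nonempty sequence of at least $\binom N{j-1}$ rewinds that starts with coordinate $j$ and uses only coordinates in $[j]$.

If $j=1$ or $N=0$, one rewind suffices. Otherwise, rewind $j$, after which $z(j-1)\ge Yc^{-2N+1}$. Apply the claim inductively to $(j-1,N-1)$. The first move of that sequence raises $z(j)$ to at least $Yc^{-2N+2}$, and its later moves do not lower $z(j)$. We can then apply the claim to $(j,N-1)$. The total length is at least
$$
\binom{N-1}{j-2}+\binom{N-1}{j-1}=\binom N{j-1}.
$$

Start from $(1,\dots,1,\sqrt\eta)$, with $j=k$ and $N=\lfloor3\log\eta/(16\log(1/c))\rfloor$. Perform the first $T=\binom N{k-1}$ rewinds. The vectors they produce, listed in reverse order, satisfy (i) and (ii). ∎

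**Proof of Theorem 3.1(a).** All neurons coincide at all times, so we may take $m=1$. Let $k=\lfloor1/(4\gamma^2)\rfloor\ge9$ and $K=I-\mathbf 1\mathbf 1^\top/(2k)$. Choose a basis $b_1,\dots,b_k$ of $\mathbb R^k$ with Gram matrix $K$, and put $\bar b=\sum_ib_i$. Then $\|b_i\|\le1$, $\|\bar b\|^2=k/2$ and $\langle\bar b,b_i\rangle=1/2$.

Apply Lemma 3.1 with $\psi(x)=\frac\eta n|\ell'(\phi(x))|\phi'(x)$. Its hypotheses hold because $\psi(1)=\Theta(\eta)$ and $\phi(x)\ge\alpha x-\kappa$ for $x\ge0$. Define $u_t\in\mathbb R^k$ by $\langle u_t,b_i\rangle=z_t(i)$ for all $i$. Then $\|u_t\|=\mathcal O(\sqrt\eta)$ and $u_{t+1}=u_t+\psi(z_t(i_t))b_{i_t}$.

The dataset lies in $\mathbb R^{k+1}$ and has all labels $+1$. It consists of the $k$ points $(b_i,0)$ and $n-k\ge k$ copies of $(v,1/2)$, where
$$
v=\frac{u_1/\lambda-\bar b}{n-k},\qquad \lambda=\frac\eta n|\ell'(\phi(0))|\,\phi'(0)=\Theta(\eta).
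$$
We have $\|v\|\le1/\sqrt{2k}+o(1)$, so all inputs have norm at most $1$. Since $k\ge9$, the unit vector $(\bar b/\|\bar b\|,1)/\sqrt2$ has margin at least $1/(2\sqrt k)\ge\gamma$ on every input.

Set $\widetilde W_t=(u_t,\lambda(n-k)/2)$. The choice of $v$ gives $W_1=\widetilde W_1$. At $\widetilde W_t$, the sample $(b_i,0)$ has pre-activation $z_t(i)\ge1$, and the copies of $(v,1/2)$ have pre-activation $\Theta(\eta)$.

In a GD step from $\widetilde W_t$, sample $i_t$ contributes exactly $\widetilde W_{t+1}-\widetilde W_t$, with a coefficient of at least $\eta^{1/10}$. All other samples together contribute $\exp(-\Omega(\eta^{1/10}))$. Lemma C.2 gives $\tau>T=\Omega((\log\eta)^{k-1})$. ∎

**Proof of Theorem 3.1(b).**

*Step 1: Paired samples and activation patterns.* For a small constant $\xi\in(0,1/2]$ and $i\in[k]$, take the inputs
$$
x_i^\pm=\tfrac12(1,\ \xi i,\ \xi i^2,\ \pm\xi,\ \pm\xi i)\in\mathbb R^5,\qquad\text{with labels }\pm1.
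$$
We use $m=2k(k+1)$ neurons, indexed by tuples $j=(u,v,\sigma,a)$ with $1\le u\le v\le k$ and $\sigma,a\in\{\pm1\}$. Neuron $j$ has outer weight $a$. Choose $\bar w_j\in\mathbb R^5$ such that
$$
\langle\bar w_j,x_i^\pm\rangle=k(i-u)(i-v)\pm\sigma\Big(i-\frac{u+v}2+\frac14\Big)\qquad\text{for all }i\in[k].
$$
This is possible because the first term is quadratic in $i$ and the second is affine. All these numbers have absolute value at least $1/4$. Let $\theta_{ji}^\pm\in\{\alpha,1\}$ be the corresponding slopes of $\phi$, which do not depend on $\xi$.

For $i\notin\{u,v\}$, the quadratic term determines both signs. Hence
$$
(\theta^+_{ji}-\theta^-_{ji})_{i\in[k]}=\begin{cases}\sigma(1-\alpha)(e_v-e_u)&\text{if }u<v,\\ \sigma(1-\alpha)e_u&\text{if }u=v.\end{cases} \tag{10}
$$

On the cone of weights that have the same activation pattern as $\bar W=(\bar w_j)_j$, the margins $q_i^\pm$ of these samples are linear functions. They vanish at $\bar W$, because neurons that differ only in $a$ cancel. On this cone, define
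$$
Q_i=\nabla q_i^++\nabla q_i^-=\big(a_j(\theta_{ji}^+x_i^+-\theta_{ji}^-x_i^-)\big)_j,\qquad K_{ii'}=\tfrac12\langle Q_i,Q_{i'}\rangle.
$$
Flipping $\sigma$ exchanges $\theta^+$ and $\theta^-$, and the isometry $\mathrm{diag}(1,1,1,-1,-1)$ exchanges $x_i^+$ and $x_i^-$. Therefore
$$
\langle\nabla q_i^+,Q_{i'}\rangle=\langle\nabla q_i^-,Q_{i'}\rangle=K_{ii'}. \tag{11}
$$

As $\xi\to0$, every $x_i^\pm$ tends to $e_1/2$. By (10), $K$ tends to a positive multiple of
$$
\sum_{u<v}(e_v-e_u)(e_v-e_u)^\top+I=(k+1)I-\mathbf 1\mathbf 1^\top .
$$
So for all small $\xi$, the matrix $K$ has negative off-diagonal entries and positive row sums.

*Step 2: The idealized trajectory.* Apply Lemma 3.1 with $\psi(x)=\frac\eta n|\ell'(x)|$, and set
$$
U_t=\eta^{3/4}\bar W+\sum_i(K^{-1}z_t)(i)\,Q_i .
$$
The sum has norm $\mathcal O(\sqrt\eta)$. Thus $U_t$ has the activation pattern of $\bar W$, with pre-activations of absolute value $\Omega(\eta^{3/4})$. By (11), $q_i^\pm(U_t)=z_t(i)$. Also $U_{t+1}-U_t=\psi(z_t(i_t))Q_{i_t}$, which is exactly the contribution of pair $i_t$ to a GD step from $U_t$.

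*Step 3: Reaching the trajectory in one step.* Pad the inputs $x_i^\pm$ with two zeros, and number the neurons $1,\dots,m$. Add $m$ inputs with label $+1$, and initialize the neurons as follows:
$$
\hat x_l=\Big(v_l,\ \frac12,\ \frac l{2m}\Big)\quad(l\in[m]),\qquad w_{j,0}=e^{-\eta}\Big(0,\ j+\frac12,\ -m\Big)\quad(j\in[m]).
$$
The vectors $v_l\in\mathbb R^5$ are chosen below, and $n=2k+m$.

Since $\langle w_{j,0},\hat x_l\rangle=e^{-\eta}(j+\frac12-l)/2$, the initial slope $P_{jl}$ of neuron $j$ on $\hat x_l$ is $1$ if $l\le j$ and $\alpha$ otherwise. The matrix $P$ is invertible: its consecutive rows differ by $(1-\alpha)e_j$ for $j\ge2$, and $P_{11}=1$.

All initial margins are $\mathcal O(e^{-\eta})$. Up to an error $\mathcal O(\eta e^{-\eta})$, neuron $j$ after one step therefore equals
$$
\frac{\eta a_j}{2n}\Big(\phi'(0)\sum_i(x_i^+-x_i^-)+\sum_lP_{jl}\hat x_l\Big). \tag{12}
$$
Choose the $v_l$ so that, for every $j$, the first five coordinates of (12) equal neuron $j$ of $U_1$.

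We have $\sum_i(x_i^+-x_i^-)=\xi\,(0,0,0,k,k(k+1)/2,0,0)$ and $\|U_1\|=o(\eta)$. It follows that $\|v_l\|\le C_{k,\alpha}\,\xi+o(1)$, where $C_{k,\alpha}$ does not depend on $\xi$. Fix $\xi$ small enough that Step 1 applies, $\|x_i^\pm\|\le1$, and $\|v_l\|\le1/4$ for large $\eta$. Then all inputs have norm at most $1$, and $(e_4+e_6)/\sqrt2$ separates the data with margin at least $\gamma=\xi/3$.

*Step 4: Conclusion.* Let $\widetilde W_t$ agree with $U_t$ in the first five coordinates of each neuron, and with (12) in the last two. At $\widetilde W_t$, the pre-activation of neuron $j$ on $\hat x_l$ has sign $a_j$ and absolute value $\Theta(\eta)$. Each added sample therefore has margin $\Theta(\eta)$.

By Step 2, a GD step from $\widetilde W_t$ has mass at least $\eta^{1/10}$, and for $t<T$ it lands within $\exp(-\Omega(\eta^{1/10}))$ of $\widetilde W_{t+1}$. By Step 3, $\|W_1-\widetilde W_1\|=\mathcal O(\eta e^{-\eta})$. Lemma C.2 gives $\tau>T=\Omega((\log\eta)^{k-1})$. ∎

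## Appendix C. Auxiliary Lemmas

**Lemma C.1.** *For all $z$, we have $0<\ell''(z)\le|\ell'(z)|\le\ell(z)\le e^{-z}$. In particular, $\log\ell$ and $\log|\ell'|$ are $1$-Lipschitz. For $z\ge0$, we have $\ell(z)\le2|\ell'(z)|$.*

*Proof.* With $x=e^{-z}$, the chain reads $x/(1+x)^2\le x/(1+x)\le\log(1+x)\le x$. If $x\le1$, then $x\le2x/(1+x)$. ∎

**Lemma C.2.** *Let $\Phi$ be the update map in (1), let $\zeta=\exp(-\eta^{1/20})$, and let $T\le(\log\eta)^{\mathcal O(1)}$. Suppose that at each of the points $\widetilde W_1,\dots,\widetilde W_T$, every pre-activation has absolute value at least $1$ and the GD step has mass at least $\eta^{1/10}$. Suppose also that $\|W_1-\widetilde W_1\|\le\zeta$, and that $\|\Phi(\widetilde W_t)-\widetilde W_{t+1}\|\le\zeta$ for $t<T$. Then, for large $\eta$, we have $F(W_t)>1/\eta$ for all $t\in[T]$.*

*Proof.* No pre-activation changes sign in the ball of radius $1/(2\sqrt m)$ around $\widetilde W_t$. In this ball, each $\nabla q_i$ is $\beta$-Lipschitz with norm at most $1$. Each coefficient $\frac\eta n|\ell'(q_i)|$ is bounded by $\eta/n$ and is $(\eta/n)$-Lipschitz. So $\Phi$ has Lipschitz constant at most $1+(1+\beta)\eta\le\eta^2$ there.

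Since $(2\eta^2)^T\zeta=o(1)$, induction on $t$ shows that $W_t$ lies in the ball around $\widetilde W_t$, with $\|W_t-\widetilde W_t\|\le(2\eta^2)^t\zeta$. The margins at $W_t$ and $\widetilde W_t$ therefore differ by $o(1)$. Lemma C.1 gives $\eta F(W_t)\ge G_t\ge\eta^{1/10}/2>1$. ∎
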